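# Information-theoretic limits of learning layered Bayesian networks with unknown layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure learning for layered Bayesian networks (BNs), in which every edge joins consecutive layers, when the learner is not told the layers. We make no faithfulness assumption. We show that the distribution determines the skeleton at *every* parameter value, provided that each conditional mean is strictly monotone in each parent. This covers noisy-OR networks, and Gaussian and logistic networks with weights of either sign. For $m$ variables, bounded in-degree, arbitrary out-degree and minimum edge strength $\beta$, we recover the skeleton in polynomial time from $O(\beta^{-2}\log m)$ samples. This rate is optimal even when the layers are given. Edge directions behave differently. If the skeleton has no 4-cycle, the Markov equivalence class takes $\Theta(\beta^{-4}\log m)$ samples. In general no sample size suffices, and it is NP-hard to find any layering that fits the exact distribution.

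## 1 Introduction

**Motivation.** Ghoshal and Honorio [1] proved lower bounds on the number of samples needed to learn several ensembles of BNs. One of these consists of layered networks whose layers are known. Their bound for it has the same order as their bound for general networks, and they concluded that an unknown ordering adds little to the statistical difficulty.

That conclusion compares two lower bounds. A direct way to examine it is to keep the layered networks and withhold the layers: *what can still be learned, and from how many samples?*

It is not obvious that anything can be learned exactly. Consider the Gaussian network

$$X_a=\varepsilon_a,\qquad X_b=X_a+\varepsilon_b,\qquad X_c=X_a+\varepsilon_c,\qquad X_d=X_b-2X_c+\varepsilon_d,\tag{1}$$

with independent standard noises. The adjacent variables $X_b$ and $X_d$ are independent. A learner who knows the layers regresses $X_d$ on $(X_b,X_c)$ and finds both edges. A learner who searches for separating sets deletes the edge $b\to d$.

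**Contribution.** We answer the question for *monotone* networks, in which each parent either always raises or always lowers the conditional mean of its child. Effects along different paths may cancel, as in (1).

1. The true skeleton is contained in that of every layered DAG that represents the distribution. In particular, it is identifiable (Theorem 1).
2. For in-degree at most $k$, the skeleton and all colliders outside 4-cycles can be recovered in time $m^{O(k^2)}$ (Theorem 2). The sample complexity is optimal in $m$ and $\beta$ (Theorem 5).
3. The equivalence class is not identifiable in general, even for the logistic networks of [1] with arbitrarily small weights (Theorem 3). Finding any layered representation is NP-hard (Theorem 4).

The main idea is to add two layerings. If both explain the same distribution, their sum never decreases along an edge of either graph. This lets us construct one conditioning set that decides a disputed edge in both graphs.

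## 2 Related Work

The PC algorithm [2] and its conservative variant [3] assume that adjacent variables are dependent given every conditioning set. Faithfulness is generic [4], but finite-sample guarantees need a margin, and this excludes many parameters [5]. The sparsest permutation method [6] assumes less, namely that the true class is the unique sparsest one. Network (1) violates both assumptions, since it also factorizes according to the four-edge DAG $b\to c\leftarrow d$, $b\to a\leftarrow c$. Zhang and Spirtes [7] show that, for minimal networks without triangles, violations of faithfulness are detectable. This does not recover the skeleton when a violation occurs. Marx et al. [8] weaken faithfulness to accommodate parity-type mechanisms.

Other results replace faithfulness by a numerical condition that reveals the ordering, such as equal noise variances [9, 10, 11] or ordered conditional entropies [12]. Barik and Honorio [13] learn skeletons under incoherence conditions. We assume none of these.

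The closest guarantees concern polytrees [14]. For linear polytrees, Lou, Hu and Li [15] obtained the sharp rates $\beta^{-2}\log m$ for the skeleton and $\beta^{-4}\log m$ for the equivalence class. Every polytree is layered, but it has no competing paths that could cancel. We extend these rates to layered networks of bounded in-degree, the second when there is no 4-cycle. To our knowledge, identifiability of the skeleton was not known for layered networks, even Gaussian ones.

Several of our tools are standard. Lemma 1 combines the Markov blanket formula and the single-door idea [16] with signed influences [17]. Our procedure is local consistency for constraint satisfaction [18]. The examples in Theorems 3 and 4 resample a variable from its posterior, as in the tied-weight networks of [19]. Hardness of structure learning in the large-sample limit goes back to [20].

## 3 Preliminaries

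Let $G$ be a directed acyclic graph (DAG) on $V=[m]$, and let $\pi(v)$ be the set of parents of $v$. The *skeleton* is the underlying undirected graph.

A *layering* of $G$ is a map $g:V\to[m]$ with $g(v)=g(u)+1$ for every edge $u\to v$. We call $g(v)$ the *level* of $v$, and call $G$ *layered* if it has a layering. Layered DAGs have no triangles. Hence two of them are Markov equivalent exactly when they have the same skeleton and the same *colliders* $u\to c\leftarrow v$ [21].

Each $X_v$ is real valued with finite mean. A BN has density $\prod_v p_v(x_v\mid x_{\pi(v)})$ with respect to a product of $\sigma$-finite measures, none concentrated at a single point. We assume throughout that the conditional densities are positive. Write $f_v(x_{\pi(v)})$ for the conditional mean of $X_v$.

**Definition 1 (Monotone network).** A BN is *monotone* if, for every edge $u\to v$, the function $f_v$ is either strictly increasing in $x_u$ for all values of the other parents, or strictly decreasing in $x_u$ for all of them.

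For example, this holds if each $p_v$ is a natural exponential family whose parameter is affine in the parents, with nonzero coefficients.

## 4 Problem Formulation

A decoder receives $n$ i.i.d. samples from a layered BN with in-degree at most $k$. It knows neither the layering nor the number of layers. For finite-sample results we use two classes, with parameters $\theta,\gamma,\beta\in(0,1)$ known to the decoder.

- $\mathcal B(k,\theta,\beta)$ consists of monotone networks on $\{0,1\}^m$ with table entries in $[\theta,1-\theta]$, in which flipping one parent of $v$ always changes $f_v$ by at least $\beta$.
- $\mathcal N(k,\gamma,\beta)$ consists of Gaussian networks $X_v=\mu_v+\sum_{u\in\pi(v)}w_{uv}X_u+\varepsilon_v$ with $|w_{uv}|\ge\beta$, noise variances $\sigma_v^2\ge\gamma$, and $\operatorname{Var}X_v\le1$.

The target is either the skeleton or the equivalence class. Error probabilities are taken in the worst case over the class. We bound neither the out-degree nor the condition number of the covariance matrix.

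## 5 Main Results

Proofs for this section are in Appendix A.

**Theorem 1 (Identifiability).** *Let $P$ be the distribution of a monotone BN on a layered DAG $G$. If $P$ factorizes according to a layered DAG $H$, then the skeleton of $H$ contains that of $G$. In particular, two monotone layered BNs with the same distribution have the same skeleton.*

**Remark 1.** The theorem needs no degree bound. The second representation of (1) shows that it fails if $H$ is not layered. It also fails without monotonicity: the distribution on $\{\pm1\}^3$ proportional to $1+x_1x_2x_3/2$ is represented by a collider at any of the three nodes.

**Tests that are immune to cancellation.** We first single out the independence queries that we rely on.

**Definition 2.** Let $u\ne v$ and $S\subseteq V\setminus\{u,v\}$. The triple $(v,u,S)$ is *clean* if

- (C1) $g(z)\le g(v)+1$ for every $z\in S\cup\{u\}$;
- (C2) $\pi(v)\subseteq S\cup\{u\}$;
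- (C3) $\pi(c)\subseteq S\cup\{v\}$ for every $c\in S$ with $g(c)=g(v)+1$.

It is a *collider triple* if (C1) and (C2) hold, (C3) holds with $S\cup\{u,v\}$ in place of $S\cup\{v\}$, and exactly one node of $S$ is a common child of $u$ and $v$.

**Lemma 1.** *Let $(v,u,S)$ be clean in a layered BN.*

*(a) If $u$ and $v$ are not adjacent, then $X_u\perp X_v\mid X_S$.*

*(b) If $u\in\pi(v)$ and $X_u\perp X_v\mid X_S$, then $p_v$ agrees almost everywhere with a function that does not involve $x_u$.*

*(c) If the BN is monotone and $u,v$ are adjacent, then $X_u\not\perp X_v\mid X_S$.*

Put $s=2k^2+2k$. A *test* labels each query $(\{u,v\},S)$ with $|S|\le s$ as "dependent" or "independent". It is *reliable* if, on clean triples of $G$, it answers "dependent" exactly when $u$ and $v$ are adjacent. It is *fully reliable* if it also answers "dependent" on collider triples. Its other answers may be arbitrary. The difficulty is that the decoder does not know which triples are clean.

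**Comparing two layerings.** For each node $v$, introduce two unknowns: a level $\ell_v\in[m]$ and a parent set $\Pi_v\subseteq V\setminus\{v\}$ of size at most $k$. A *patch* assigns values to at most $s+2$ levels and at most $k+2$ parent sets. Nodes $u,v$ are *adjacent in the patch* if $u\in\Pi_v$ or $v\in\Pi_u$.

A patch *certifies* $(v,u,S)$ if (C1)–(C3) hold with $(\ell,\Pi)$ in place of $(g,\pi)$. For this we require that it assign the levels of $S\cup\{u,v\}$, the sets $\Pi_u$ and $\Pi_v$, and $\Pi_c$ for each $c\in S$ with $\ell_c=\ell_v+1$. A patch is *admissible* if it obeys the following rules.

- (A1) If $u\in\Pi_v$ and both levels are assigned, then $\ell_u=\ell_v-1$.
- (A2) If it certifies $(v,u,S)$ and $v\notin\Pi_u$, the test answers "dependent" exactly when $u\in\Pi_v$.
- (A3) If it certifies $(v,u,S)$ and $v\in\Pi_u$, the test answers "dependent".

A family of patches is *closed* if it has two properties. It contains all restrictions of its members. Also, each member extends within the family to any further unknown that the size limits allow.

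**Lemma 2.** *Let the test be reliable, and let $\mathcal F$ be a closed family obeying (A1) and (A2). In every patch of $\mathcal F$ that assigns $\ell_v$, the following hold whenever the unknowns involved are assigned:*

$$g(z)\le g(v)+1\quad\text{for }z\in\Pi_v,\qquad\qquad \ell_z\le\ell_v+1\quad\text{for }z\in\pi(v).\tag{2}$$

In other words, the *height* $h(z)=g(z)+\ell_z$ cannot increase when we pass to a parent in either structure.

**Lemma 3.** *Under the hypotheses of Lemma 2, consider a patch of $\mathcal F$ that assigns $\Pi_y$ and $\Pi_b$. If $y,b$ are adjacent in $G$, they are adjacent in the patch. If $\mathcal F$ also obeys (A3), the converse holds.*

**The procedure.** Start with all admissible patches. Repeatedly delete any patch that lacks a restriction or a required extension, until the family is closed. Output the edge $\{u,v\}$ if some surviving patch has $u\in\Pi_v$. Orient it as $u\to v$ if every surviving patch that assigns $\Pi_v$ has $u\in\Pi_v$.

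**Theorem 2 (Recovery).** *Let $G$ be layered with in-degree at most $k$. Given a reliable test, the procedure runs in time $m^{O(k^2)}$, returns the skeleton of $G$, and orients no edge incorrectly. Given a fully reliable test, it orients both edges of every collider that is not contained in a 4-cycle of the skeleton. It therefore determines the equivalence class when there is no 4-cycle.*

**What cannot be recovered.** The exception for 4-cycles is necessary.

**Theorem 3.** *Fix $w_{\max}>0$. For each $m\ge4$ there are $2^{\lfloor m/4\rfloor}$ pairwise non-equivalent three-layer logistic networks with the same distribution. They have no intercepts, in-degree at most two, and weight vectors of $\ell_1$ norm at most $w_{\max}$. Their nonzero weights take two values that do not depend on $m$.*

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can take the exact covariance matrix of a three-layer network in $\mathcal N(6,\frac16,\frac19)$ and always return a layered DAG according to which its distribution factorizes.*

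**Remark 2.** Theorems 2 and 4 are compatible because a surviving patch need not extend to all nodes. The skeleton shared by all minimal layered representations of a Gaussian network can be computed efficiently, although finding one such representation is NP-hard.

## 6 Implications for Commonly Used Bayesian Networks

It remains to construct reliable tests from samples. Table 1 lists the resulting rates. Proofs are in Appendix B.

| Target | Layers known | Layers unknown |
|---|---|---|
| Skeleton | $\Theta(\beta^{-2}\log m)$ | $\Theta(\beta^{-2}\log m)$ |
| Equivalence class, no 4-cycle | $\Theta(\beta^{-2}\log m)$ | $\Theta(\beta^{-4}\log m)$ |
| Equivalence class | $\Theta(\beta^{-2}\log m)$ | not identifiable in general |

*Table 1: Sample complexity for fixed $k\ge2$, fixed $\theta\le\frac14$ or $\gamma\le\frac12$, and $\beta\le\frac14$.*

**Conditional probability table BNs.** With $p_{ij}=\Pr\{X_u=i,X_v=j,X_S=x_S\}$, define

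$$D(u,v\mid S)=\max_{x_S}|p_{11}p_{00}-p_{10}p_{01}|.$$

**Lemma 4.** *In $\mathcal B(k,\theta,\beta)$, let $|S|\le s$ and $\kappa=\theta^{2s+4}$. Then $D\ge\kappa\beta$ on clean triples with $u,v$ adjacent, and $D\ge\kappa\beta^2$ on collider triples.*

**Gaussian BNs.** Here let $D(u,v\mid S)$ be the absolute partial correlation.

**Lemma 5.** *In $\mathcal N(k,\gamma,\beta)$, the conclusions of Lemma 4 hold with $\kappa=\gamma^2/(s+2)$.*

**Theorem 5 (Sample complexity).** *Consider either class, with the corresponding $\kappa$, and let $\delta\in(0,\frac12]$. There is an absolute constant $C$ such that, with probability at least $1-\delta$ and in time $n\,m^{O(k^2)}$:*

*(a) the skeleton is recovered if $n\ge Ck^2\kappa^{-2}\beta^{-2}\log(m/\delta)$;*

*(b) the colliders outside 4-cycles are also recovered if $n\ge Ck^2\kappa^{-2}\beta^{-4}\log(m/\delta)$.*

*Conversely, let the parameters be as in Table 1 and let $m$ be large. Any decoder with error probability at most $\frac12$ needs $\Omega(\beta^{-2}\log m)$ samples for the skeleton, even given the layers. Without the layers, it needs $\Omega(\beta^{-4}\log m)$ samples for the equivalence class, even on forests.*

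**Remark 3.** For Gaussian networks, (a) reads $n=O(k^6\gamma^{-4}\beta^{-2}\log(m/\delta))$, which is polynomial in the in-degree. When the layers are known, the skeleton determines the DAG. This gives the first column of Table 1.

**Noisy-OR BNs.** In the parameterization of [1], with failure probability $\alpha$, a node with parents equals zero with probability $\alpha^{1+\bar x}$, where $\bar x$ is the average of its parents. These networks lie in $\mathcal B(k,\theta,\beta)$ with $\theta=\min(\alpha^2,1-\alpha)$ and $\beta=\alpha^2\log(1/\alpha)/k$.

**Logistic regression BNs.** Suppose that weight vectors have $\ell_1$ norm at most $w_{\max}$ and nonzero weights have magnitude at least $w_{\min}$. Then Theorem 5 applies with $\theta=(1+e^{w_{\max}})^{-1}$ and $\beta=\theta(1-\theta)w_{\min}$.

**Remark 4.** The networks of Theorem 3 are thus learnable from $O(\log m)$ samples when the layers are known. Without the layers, every decoder finds the equivalence class of one of them with probability at most $2^{-\lfloor m/4\rfloor}$, whatever the sample size.

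**Concluding Remarks.** For monotone layered networks of bounded in-degree, the suggestion in [1] that the ordering matters little is correct for the skeleton and fails for the equivalence class. We have not determined the optimal dependence on $k$. Our binary bound contains the factor $\theta^{-O(k^2)}$, and our Gaussian bound exceeds the $\Omega(k\log m)$ bound of [1] by powers of $k$. We also do not know whether Theorem 1 extends to triangle-free DAGs.

## Appendix A: Proofs of Main Results

**Proof of Lemma 1.** Let $A$ consist of $S$ and all nodes of level at most $g(v)$. Add $u$ to $A$ unless $u$ is a child of $v$. By (C1), $A$ is *ancestral*: it contains the parents of its members. So $X_A$ has density $\prod_{z\in A}p_z$, and

$$p(x_v\mid x_{A\setminus\{v\}})\ \propto\ p_v(x_v\mid x_{\pi(v)})\prod_{c\in S:\ v\in\pi(c)}p_c(x_c\mid x_{\pi(c)}).\tag{3}$$

By (C3), the last product is a positive function $q(x_v,x_S)$. If $u\notin\pi(v)$, then (C2) gives

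$$X_v\perp X_{A\setminus(S\cup\{v\})}\mid X_S.\tag{4}$$

This proves (a).

If $u\in\pi(v)$, then (3) is also the conditional density given $X_{S\cup\{u\}}$. Under independence it equals some $r(x_v\mid x_S)$ almost everywhere. Then $p_v$ is the normalization of $r/q$, which does not involve $x_u$. This proves (b). It also proves (c) when $u$ is a parent, because $f_v$ is strictly monotone in $x_u$.

Finally, let $u$ be a child of $v$, and let $Y$ be the vector of its other parents. These lie in $A$, and $A\cup\{u\}$ is ancestral. Hence (4) gives

$$\mathbb E[X_u\mid X_v=x,X_S]=\mathbb E[f_u(x,Y)\mid X_S].\tag{5}$$

The right side is strictly monotone in $x$, and $X_v$ is not constant given $X_S$. This completes (c). ∎

**Proof of Lemma 2.** Suppose that (2) fails. Among all patches in $\mathcal F$ and all nodes at which it fails, choose a patch and a node $v$ with maximum height $h(v)$. All restrictions and extensions below stay in $\mathcal F$.

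*Case 1: some member of $\Pi_v$ has level at least $g(v)+2$ in $G$.* Let $b\in\Pi_v$ maximize $g$, and put $S=(\Pi_v\cup\pi(b))\setminus\{b\}$. The nodes $v,b$ are not adjacent in $G$, so $v\notin S$. Restrict the patch to $\ell_v,\Pi_v$, and extend it to $\Pi_b$ and the levels of $S\cup\{b\}$.

By (A1), $\ell_b=\ell_v-1$, so $h(b)>h(v)$. Thus (2) holds at $b$, and $\ell_z\le\ell_v$ for all $z\in S$. The patch therefore certifies $(v,b,S)$, with (C3) vacuous. We have $b\in\Pi_v$ and, by (A1), $v\notin\Pi_b$. By (A2), the test answers "dependent".

On the other hand, $g(z)\le g(b)$ for all $z\in S\cup\{v\}$. So $(b,v,S)$ is clean in $G$, and reliability gives the answer "independent". This is a contradiction.

*Case 2: some $z\in\pi(v)$ has $\ell_z\ge\ell_v+2$.* Restrict to $\ell_v,\ell_z$, and extend to all levels of $\pi(v)$. Let $b\in\pi(v)$ maximize $\ell$. Extend further to $\Pi_v$, $\Pi_b$ and the levels of $\Pi_b$. By (A1), $v$ and $b$ are not adjacent in the patch. So $S=(\pi(v)\cup\Pi_b)\setminus\{b\}$ does not contain $v$.

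Again $h(b)>h(v)$, so (2) holds at $b$, and $g\le g(v)$ on $S$. Hence $(v,b,S)$ is clean in $G$, and the test answers "dependent". But $\ell\le\ell_b$ on $S\cup\{v\}$, so the patch certifies $(b,v,S)$. Now (A2) gives the answer "independent", a contradiction. ∎

**Proof of Lemma 3.** We begin with a construction. Take a patch of $\mathcal F$ that assigns only $\Pi_u,\Pi_v,\ell_u,\ell_v$. Extend it to the levels of $\pi(v)$, and set

$$C=\{c\in\Pi_v:\ g(c)=g(v)+1\},\qquad C'=\{c\in\pi(v):\ \ell_c=\ell_v+1\}.$$

Extend it to $\Pi_c$ for all $c\in C'$, and then to the levels of

$$N=\Big(\pi(v)\cup\Pi_v\cup\bigcup_{c\in C}\pi(c)\cup\bigcup_{c\in C'}\Pi_c\Big)\setminus\{v\}.$$

The size limits allow this, since $|C'|\le k$ and $|N|\le s$. By (A1) and (2), the levels of $z\in N$ satisfy the following.

| $z$ lies in | $g(z)-g(v)$ | $\ell_z-\ell_v$ |
|---|---|---|
| $\pi(v)$ | $-1$ | $\le1$ |
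| $\Pi_v$ | $\le1$ | $-1$ |
| $\pi(c)$ with $c\in C$ | $0$ | $\le0$ |
| $\Pi_c$ with $c\in C'$ | $\le0$ | $0$ |

We read off two facts.

- (N1) Every $z\in N$ has $g(z)\le g(v)+1$, $\ell_z\le\ell_v+1$ and $h(z)\le h(v)$.
- (N2) The nodes of $N$ one level after $v$ form $C$ in $G$, and form $C'$ in the patch. In each structure, their parents lie in $N\cup\{v\}$.

Now suppose that $y$ is a parent of $b$, either in $G$ or in the given patch. Restrict the patch to $\Pi_y,\Pi_b$ and extend it to $\ell_y,\ell_b$. We choose the roles of $u$ and $v$ so that $(v,u,N\setminus\{u\})$ is both clean in $G$ and certified by the extended patch. Condition (C2) is automatic.

If $y$ and $b$ have different levels in both structures, take $(v,u)=(b,y)$. Then $u\in N$, so (N1) gives (C1). In either structure, $u$ is not on the level of $v$, so it is not a parent of a node on the next level. Thus (N2) gives (C3).

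Otherwise, $b$ is one level after $y$ in one structure and on the same level in the other. Take $(v,u)=(y,b)$. Then $h(u)=h(v)+1$, so $u\notin N$ by (N1). Conditions (C1) and (C3) follow again from (N1) and (N2).

If $y,b$ are adjacent in $G$, the test answers "dependent" on this triple, and (A2) shows that they are adjacent in the patch. Conversely, if they are adjacent in the patch, then (A2) or (A3) forces the answer "dependent". By reliability, they are adjacent in $G$. ∎

**Proof of Theorem 1.** Delete edges from $H$ for as long as $P$ still factorizes. Take $k=m$, and let the test report true conditional independence. By Lemma 1, it is reliable for $G$.

The patches obtained by restricting the levels and parent sets of $H$ form a closed family obeying (A1). They obey (A2) by Lemma 1(a,b), applied to $H$, and the minimality of $H$. The first part of Lemma 3 gives the containment. The final assertion follows by symmetry. ∎

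**Proof of Theorem 2.** There are at most $(1+m^2)^{s+2}(1+m^{k+1})^{k+2}=m^{O(k^2)}$ patches. Checking admissibility and carrying out the deletions takes time polynomial in this bound.

By reliability, the patches obtained by restricting $(g,\pi)$ are admissible. They form a closed family, so none is deleted. Hence every true edge is output, and no edge is oriented incorrectly. If a surviving patch has $u\in\Pi_v$, restrict it to $\Pi_v$ and extend it to $\Pi_u$. Lemma 3 then shows that $\{u,v\}$ is a true edge.

Now let the test be fully reliable. Let $u\to c\leftarrow v$ be a collider outside all 4-cycles, so that $c$ is the only common neighbour of $u$ and $v$. Suppose that a surviving patch assigns $\Pi_c$ with $v\notin\Pi_c$. Restrict it to $\Pi_c$ and extend it to $\Pi_v$. By Lemma 3, $c\in\Pi_v$.

Restrict to $\Pi_v$, extend to $\Pi_u,\ell_u,\ell_v$, and construct $N$ as above. Then $c\in C$ and $u\in N$. By (N1) and (N2), $(v,u,N\setminus\{u\})$ is a collider triple of $G$. So the test answers "dependent".

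If $u\in\Pi_{c'}$ for some $c'\in C'$, then Lemma 3 makes $c'$ a second common neighbour of $u$ and $v$ in $G$. This is excluded, so the patch certifies the same triple. By Lemma 3, $u$ and $v$ are not adjacent in the patch, which contradicts (A2). Thus $v\to c$ is oriented, and by symmetry so is $u\to c$. ∎

**Proof of Theorem 3.** Choose nonzero $w_1,w_2$ with

$$(1+e^{w_1})(1+e^{w_2})=4,\qquad |w_1|+|w_2|\le w_{\max}.$$

Any sufficiently small $w_1>0$ determines such a $w_2<0$. Take the diamond $a\to b\to d$, $a\to c\to d$ on $\{0,1\}$-valued variables, with $X_a$ uniform. Give both edges at $b$ the weight $w_1$, and both edges at $c$ the weight $w_2$.

The normalizing constants of $X_b$ and $X_c$ multiply to 4 for both values of $x_a$. So, with $t=w_1x_b+w_2x_c$,

$$P(x)=\frac{e^{(x_a+x_d)t}}{8(1+e^t)}.$$

This is symmetric in $x_a$ and $x_d$. The reversed diamond therefore has the same distribution, but its collider is at $a$. Take $\lfloor m/4\rfloor$ disjoint diamonds, leave the remaining nodes isolated, and reverse any subset of the diamonds. ∎

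**Proof of Theorem 4.** Deciding whether a simple cubic graph $\Gamma$ has a proper 3-edge-colouring is NP-complete [22]. Let the *elements* be the edges of $\Gamma$ and the pairs (vertex, colour). For each edge $xy$ and colour $j$, form the *block* $\{xy,(x,j),(y,j)\}$. Each element lies in three blocks, and two blocks share at most one element. Proper colourings correspond to partitions of the elements into blocks.

*The distribution.* Independently for each element $e$, let $(Y_e,Y'_e)$ be centred Gaussian with variances 2 and covariance 1. Given this pair, draw the three variables $Z_{e,B}$, for $B\ni e$, independently from $N\big((Y_e+Y'_e)/3,\,1/3\big)$.

This is the posterior law of a standard Gaussian observed twice with unit noise. So, for any $B\ni e$, we may instead draw $Z_{e,B}\sim N(0,1)$ first, add independent unit noises to obtain $Y_e$ and $Y'_e$, and draw the other two variables last.

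Let $O=I-\frac23\mathbf 1\mathbf 1^{\top}$, a $3\times3$ orthogonal matrix with no zero entry. For each block put $T_B=O\,(Z_{e,B})_{e\in B}$. Our variables are the $Y_e$, the $Y'_e$, and the coordinates $T_{B,i}$. Their covariance matrix is computable from $\Gamma$ in polynomial time. Their precision matrix $\Omega$ vanishes between distinct $T$-variables, and

$$\Omega_{T_{B,i},Y_e}=\Omega_{T_{B,i},Y'_e}=-O_{ie}\qquad\text{for }e\in B.$$

Suppose that a partition into blocks exists. Put the $T$-variables of its blocks in layer 1, all $Y_e,Y'_e$ in layer 2, and the other $T$-variables in layer 3. Since $O$ preserves spherical Gaussian noise, this is a layered BN. Its skeleton joins $T_{B,i}$ to $Y_e$ and $Y'_e$ exactly when $e\in B$. After all variables are divided by $\sqrt2$, it belongs to $\mathcal N(6,\frac16,\frac19)$.

*Decoding.* Still assuming that a partition exists, let $H$ be any layered DAG representing the distribution. Delete its edges with zero regression coefficient. By Theorem 1, $H$ now has the skeleton just described. Write $\sigma_c^2$ for its noise variances. Every edge $z\to c$ has $\Omega_{zc}=-w_{zc}/\sigma_c^2$. Hence nonadjacent nodes $z\neq z'$ satisfy

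$$\Omega_{zz'}=\sum_{c\ \text{a common child of}\ z,z'}\sigma_c^2\,\Omega_{zc}\,\Omega_{z'c}.\tag{6}$$

Consider $T$-variables from two different blocks containing $e$. Their only common neighbours are $Y_e$ and $Y'_e$, whose terms in (6) would be nonzero and of the same sign. So they have no common child. It follows that $Y_e$ and $Y'_e$ are on the same level, since otherwise the later one would be a child of all nine of their neighbours.

Thus $Y_e$ and $Y'_e$ have the same parents, all from a single block. They have at least one parent, because they are correlated. We say that this block *feeds* $e$.

Suppose that $B$ feeds a nonempty set $F\subseteq B$ but does not feed some $e_0\in B$. The three variables $T_{B,i}$ are then children of $Y_{e_0}$, so they share a level. Their children are exactly the $Y_e,Y'_e$ with $e\in F$. By (6), the nonzero matrix

$$M=\sum_{e\in F}\big(\sigma^2_{Y_e}+\sigma^2_{Y'_e}\big)\,O_{\cdot e}O_{\cdot e}^{\top}$$

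is diagonal. But $MO_{\cdot e_0}=0$, and $O_{\cdot e_0}$ has no zero entry. This forces $M=0$, a contradiction.

The feeding blocks therefore partition the elements, and they give a colouring. To decide colourability, run the supposed algorithm for its time bound, decode the output, and check the result. ∎

## Appendix B: Proofs of Results for Commonly Used Bayesian Networks

Formula (3) also holds for collider triples. There it depends only on $x_{S\cup\{u,v\}}$, and only the factor of the common child $c$ involves $x_u$.

**Proof of Lemma 4.** By the chain rule in topological order, any assignment to $j$ variables has probability at least $\theta^j$. So $p_{11}p_{00}$ and $p_{10}p_{01}$ are both at least $\kappa$.

Let $u$ be a parent of $v$. By (3), the ratio of these products is an odds ratio of the table of $v$. The logit function has derivative at least 4, so the larger product is at least $e^{4\beta}$ times the smaller. Hence $D\ge\kappa\beta$.

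Let $u$ be a child of $v$. Then $p_{11}p_{00}-p_{10}p_{01}$ equals

$$\Pr\{X_v=1,x_S\}\,\Pr\{X_v=0,x_S\}\,\big(\mathbb E[X_u\mid X_v=1,x_S]-\mathbb E[X_u\mid X_v=0,x_S]\big).$$

By (5), its magnitude is at least $\theta^{2s+2}\beta\ge\kappa\beta$.

For a collider triple, fix the other parents of $c$. Let $Q_{ij}$ be the probability that $X_c=1$ when $x_u=i$ and $x_v=j$, and put $\bar Q_{ij}=1-Q_{ij}$. Expanding both sides shows that

$$(1-Q_{00})\det Q+Q_{00}\det\bar Q=-(Q_{10}-Q_{00})(Q_{01}-Q_{00}).$$

So one of the two determinants has magnitude at least $\beta^2$. For that matrix, the odds ratio or its inverse is at least $1+\beta^2$. By (3), $(p_{ij})$ has the same odds ratio at the corresponding value of $x_c$. Hence $D\ge\kappa\beta^2$. ∎

**Proof of Lemma 5.** An edge $z\to c$ is the only directed path from $z$ to $c$. Thus $w_{zc}^2\sigma_z^2\le\operatorname{Var}X_c\le1$, and $w_{zc}^2\le1/\gamma$. If $z$ has at most $s+1$ children in an ancestral set $A\ni z$, then

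$$\operatorname{Var}(X_z\mid X_{A\setminus\{z\}})^{-1}=\sigma_z^{-2}+\sum_{c\in A:\ z\in\pi(c)}\frac{w_{zc}^2}{\sigma_c^{2}}\le\frac{s+2}{\gamma^2}=\frac1\kappa.\tag{7}$$

Let $u$ be a child of $v$. By (5), the coefficient of $X_v$ in the regression of $X_u$ on $(X_v,X_S)$ is $w_{vu}$. Applying (7) to $v$ and the set $A$ of Lemma 1 gives

$$D=|w_{vu}|\sqrt{\frac{\operatorname{Var}(X_v\mid X_S)}{\operatorname{Var}(X_u\mid X_S)}}\ge\beta\sqrt\kappa\ge\kappa\beta.$$

In the other two cases, the set $\{z:g(z)<g(v)\}\cup S\cup\{u,v\}$ is ancestral, and each of $u,v$ has at most $s+1$ children in it. Let $K$ be the precision matrix of $(X_u,X_v)$ given $X_S$. By (7), its diagonal entries are at most $1/\kappa$.

By (3), $|K_{uv}|=|w_{uv}|/\sigma_v^2\ge\beta$ when $u$ is a parent of $v$. For a collider triple, $|K_{uv}|=|w_{uc}w_{vc}|/\sigma_c^2\ge\beta^2$. Both bounds now follow from $D=|K_{uv}|/\sqrt{K_{uu}K_{vv}}$. ∎

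**Proof of Theorem 5.** *Upper bounds.* Take $\tau=\kappa\beta$ for (a) and $\tau=\kappa\beta^2$ for (b). Answer "dependent" when the empirical value $\widehat D$ exceeds $\tau/2$. If $|\widehat D-D|<\tau/2$ for all queries, then Lemmas 1, 4 and 5 make the test reliable in (a) and fully reliable in (b). Theorem 2 then applies.

In the binary case, it suffices to estimate each of at most $(2m)^{s+2}$ probabilities within $\tau/9$. By Hoeffding's inequality, this fails with probability at most $2(2m)^{s+2}e^{-2n\tau^2/81}$.

In the Gaussian case, regress $(X_u,X_v)$ on $X_S$ and a constant. The Gram matrix of the residuals is Wishart with $n-1-|S|$ degrees of freedom, and its scale matrix is the true conditional covariance. Rescale the conditional variances to one, and apply Bernstein's inequality to the three entries. This gives

$$\Pr\{|\widehat D-D|\ge\tau/2\}\le6e^{-c_0(n-s-1)\tau^2}$$

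for an absolute constant $c_0>0$. A union bound over at most $m^{s+2}$ queries completes the proof of (a) and (b).

*Lower bounds.* We use Fano's inequality in the form given in [1]. If $M$ distributions each have KL divergence at most $\Delta$ from a common reference, then identifying one of them from $n$ samples has worst-case error probability at least $1-(n\Delta+\log2)/\log M$. The two ensembles below are the usual ones for trees (cf. [15]). We code binary variables as $\pm1$, and all variables have mean zero and variance one.

For the skeleton, put node $m$ in the second layer and all other nodes in the first. Network $j$ has the single edge $j\to m$, with $\mathbb E[X_m\mid X_j]=\beta X_j$. In both classes, its divergence from the empty network is at most $\beta^2$. Take $M=m-1$.

For the equivalence class, form $M=\lfloor m/3\rfloor$ disjoint triples. In the reference network, each triple is a fork $u\leftarrow c\to v$ in which both children have conditional mean $\beta X_c$. Network $j$ replaces the $j$-th fork by a collider with $\mathbb E[X_c\mid X_u,X_v]=\beta(X_u+X_v)$.

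Put $\rho=\beta^2/(1-\beta^2)$. In the binary case, the KL divergence from the reference is at most the $\chi^2$ divergence, which equals $\rho^2$. In the Gaussian case, it equals $-\frac12\log(1-\rho^2)$. Both are at most $2\beta^4$ for $\beta\le\frac14$. The $M$ networks are pairwise non-equivalent, so Fano's inequality gives the claim. ∎
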